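# A MANY-ARMED BANDIT PROBLEM WITH LIMITED SUPPLIES: NEARLY OPTIMAL STRATEGIES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract** A Bayesian bandit problem with any number of independent unknown arms is studied. Each arm has a limited supply of pulls, and costs are multiplied by weights that do not increase with time. It is assumed that a cost has a bounded coefficient of variation given its parameter, and that posterior means and predictive samples can be computed. For every fixed $\varepsilon>0$, a randomized strategy is constructed that runs in expected polynomial time and whose expected cost is at most $1+\varepsilon$ times the Bayes optimum. This is proved for arbitrary priors when the weights are smooth, as flowtime weights are. It is proved for arbitrary weights when the posteriors satisfy two moment conditions, as they do for exponential costs with gamma priors of shape at least 2. With arbitrary priors and arbitrary weights it holds if each supply may be enlarged by the factor $1+\varepsilon$, rounded up. Unless NP = RP, the running time for smooth weights cannot also be polynomial in $1/\varepsilon$.

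## 1. Introduction

Let $n$ stages remain, and let arms $a_1,\dots,a_m$ be available. Arm $a_i$ has a *supply* of $k_i\le n$ pulls, and $\sum_i k_i\ge n$. One arm is chosen at every stage. A pull of $a_i$ produces an observed nonnegative cost whose distribution depends on an unknown parameter $u_i$, and the parameters have independent priors. A cost incurred with $j$ stages remaining is multiplied by $\beta_j$, where $\beta_n\ge\dots\ge\beta_1>0$. The expected weighted cost is to be minimized.

Hamada and Ross [8] introduced this problem with one unknown arm and one known arm. They described the optimal strategy by critical values and computed these for exponential costs with a gamma prior. Their examples are a clinical trial with limited amounts of medicine, and a machine whose tools can each make a limited number of products. In the second example $\beta_j=j$ and the objective is the total flowtime.

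If $\sum_i k_i=n$ and the objective is flowtime, the problem with many classes of jobs is solved by the index policy of Hamada and Glazebrook [7]. Simpler rules for that case are analyzed in [13] and [15]. Hamada and Ross observed that the index is lost when there are spare pulls. Indices also fail for general discount sequences [1], and the dynamic program is exponentially large in $m$. This raises the question of how well the constrained problem can be solved with many unknown arms. We show that, if the costs have bounded coefficients of variation, it can be solved to any fixed relative accuracy in polynomial time, in each of the three cases of Theorem 1. In particular this holds for the exponential model of [8], with any number of unknown arms, any supplies and any monotone weights, when the gamma priors have shape at least 2.

We know of no earlier approximation scheme for this problem. For finite-horizon bandits that maximize reward, constant factors are known [3, 6, 12], the best of these being about 2. Such factors give no relative bound on cost. The approximation schemes of Bhalgat, Goel and Khanna [2], Li and Yuan [11] and Fu, Li and Xu [4] concern items that are observed once, whereas an arm can be sampled, left and resumed. Megow and Verschae [14] give a scheme for a related deterministic sequencing problem. We use two ideas from this literature: Poisson approximation of small items [11], and restarts at randomly shifted time scales (Sitters [17]). Our constants are very large, so the result concerns complexity and is not a practical rule.

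Section 2 formulates the problem and reduces it to reaching a bounded number of targets quickly. Section 3 solves an auxiliary game of bounded depth. Section 4 shows that a bounded number of decisions per arm suffices, so that the game applies. Section 5 removes the remaining shortfall at the targets and proves the main theorem. Section 6 treats the exponential distribution and proves the hardness result.

## 2. Formulation and the main theorem.

Let $x_i$ be the posterior of $u_i$, and let $R(x_i)$ be the expected cost of the next pull of $a_i$. The minimum expected cost satisfies $G_0=0$ and

$$G_n(k;x)=\min_{i:\,k_i>0}\big\{\beta_nR(x_i)+E[G_{n-1}(k';x')]\big\},$$

where $(k';x')$ is the state after a pull of $a_i$. Write $G$ for the value at the initial state.

Given $u_i$, the observations $Z_{i1},Z_{i2},\dots$ are independent and identically distributed with mean $\theta_i$, and $0<E\theta_i<\infty$. We regard them as written in advance on a *tape*. The *duration* of the $t$-th pull of $a_i$ is

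$$R_{it}=E[\theta_i\mid Z_{i1},\dots,Z_{i,t-1}].$$

It is known before the pull is made. Consider any set of pulls in which the membership of each pull is decided before its observation is seen. Conditioning gives

$$E\sum Z_{it}=E\sum R_{it}=E\sum\theta_i,\tag{1}$$

where the sums run over that set. *Time* will always mean the sum of durations. Let $N(t)$ be the number of pulls completed by time $t$, and put $\beta_j=0$ for $j\le0$. The expected cost of a strategy is then

$$E\int_0^\infty\beta_{n-N(t)}\,dt.\tag{2}$$

We always assume $A_1$ and $A_2$ below, with a fixed constant $\kappa\ge1$. Assumption $A_3$ is used only where it is mentioned.

$A_1$: $E[Z_{i1}^2\mid u_i]\le\kappa\theta_i^2$ for all $i$. (This is a usual condition in stochastic scheduling [16].)

$A_2$: Given any history of an arm, we can compute its posterior mean and draw its next observation from the predictive distribution.

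$A_3$: For all $i$ and $t$,
$$E[\theta_i^{3/2}\mid Z_{i1},\dots,Z_{i,t-1}]\le\kappa R_{it}^{3/2},\qquad E[\theta_i^{-1}\mid Z_{i1},\dots,Z_{it}]\le\kappa/R_{it}.$$

These assumptions are preserved by conditioning on a history and by changing the unit of time.

The weights are called *smooth* if, for a fixed function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$,

$$\beta_{j+x}-\beta_j\le\omega(\varepsilon)\beta_r\quad\text{whenever }0\le j\le r\le n,\ \ 0\le x\le\varepsilon(r-j),\ \ 0<\varepsilon<1.\tag{3}$$

Every convex sequence $\beta_0,\beta_1,\dots,\beta_n$ is smooth with $\omega(\varepsilon)=\varepsilon$.

We count as one step an operation of $A_2$, an arithmetic operation, an exponential or logarithm, or a uniform random draw. A randomized strategy is *polynomial* if its expected number of steps is polynomial in $m$, $n$, $\log(\beta_n/\beta_1)$ and $\log(\max_iR_{i1}/\min_iR_{i1})$. The polynomial may depend on the accuracy, on $\kappa$ and on $\omega$.

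**THEOREM 1.** *Assume $A_1$ and $A_2$, and fix $\varepsilon>0$. There is a polynomial strategy with expected cost at most $(1+\varepsilon)G$ in each of the following cases.*

(i) *The weights are smooth. The strategy respects the supplies.*

(ii) *$A_3$ holds. The strategy respects the supplies.*

(iii) *No further assumption is made. The strategy pulls $a_i$ at most $\lceil(1+\varepsilon)k_i\rceil$ times, while $G$ refers to the original supplies.*

If every $k_i=n$, the extra supply in (iii) is never used. The proof of the theorem is completed in Section 5. Its first step turns an additive guarantee into a relative one.

**LEMMA 1.** *Suppose that the following can be done for every fixed $\eta>0$. Given a history with $r$ stages remaining and a number $\tau>0$, we find a polynomial continuation $\pi$ such that*

$$E\beta_{r-N^{\pi}(\xi)}\le E\beta_{r-N^{\pi'}(\xi)}+\eta\beta_r\tag{4}$$

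*for every continuation $\pi'$ that respects the supplies. Here only new pulls and their durations are counted, and $\xi$ is an independent exponential variable with mean $\tau$. Then for every fixed $\varepsilon>0$ these continuations can be combined into a polynomial strategy with expected cost at most $(1+\varepsilon)G$.*

**PROOF.** Let $L=1/\varepsilon\ge4$ be an integer, and put $\eta=\varepsilon^{L+1}$ and $R_*=\min_iR_{i1}$. Choose $\ell$ uniformly from $\{0,\dots,L-1\}$ and put $\tau_j=R_*\varepsilon^{-jL-\ell}$.

In phase $j=0,1,\dots$, draw an exponential variable $\xi_j$ with mean $\tau_j$. Follow the continuation for $\tau_j$ as long as its next pull would end by time $\xi_j$. Stop when $n$ pulls have been made in all.

Fix $\ell$, and let $p_j$ be the expected value of $\beta_r$ at the start of phase $j$. As in (2), the expected cost of phase $j$ is at most

$$E\int_0^{\xi_j}\beta_{r-N^\pi(t)}\,dt=\tau_jp_{j+1}.$$

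Let $\pi^*$ be any strategy for the original problem, run on the same tapes. Put $S(t)=E\beta_{n-N^{\pi^*}(t)}$, so that its cost is $G^*=\int_0^\infty S(t)\,dt\ge R_*\beta_n$.

Take for $\pi'$ the continuation that replays $\pi^*$ from its beginning and reuses the observations already seen. Then $n-r+N^{\pi'}(t)\ge N^{\pi^*}(t)$. Hence (4) gives

$$\begin{aligned}\tau_jp_{j+1}&\le\int_0^\infty e^{-t/\tau_j}\min\{p_j,S(t)\}\,dt+\eta\tau_jp_j\\
&\le\int_0^\infty\big(e^{-t/\tau_j}-e^{-t/(\varepsilon\tau_{j-1})}\big)S(t)\,dt+2\varepsilon\tau_{j-1}p_j.\end{aligned}$$

We sum this over $j\le J$. The terms $e^{-t/\tau_j}-e^{-t/\tau_{j-1}}$ have sum at most 1. The terms $e^{-t/\tau_{j-1}}-e^{-t/(\varepsilon\tau_{j-1})}$ telescope when summed over both $j$ and $\ell$, so their sum over $j$ has mean at most $1/L$. Also $\tau_{-1}p_0\le G^*$. Letting $J\to\infty$ and taking the infimum over $\pi^*$,

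$$E\sum_j\tau_jp_{j+1}\le\frac{1+3\varepsilon}{1-2\varepsilon}\,G.$$

In particular, the probability that phase $j+1$ is needed is $O(G\varepsilon^{jL}/(\beta_1R_*))$. Since $G\le n\beta_n\max_iR_{i1}$, the expected number of phases is polynomial. Rescaling $\varepsilon$ proves the lemma. $\square$

We shall obtain (4) from the following *target problem*, with $\tau$ as the unit of time. A strategy may now stop at any moment. Let $T_h$ be the time at which it completes its $h$-th pull, with $T_0=0$, and with $T_h=\infty$ if that pull is never made. For a list $H$ of at most $K$ integers, put

$$W(\pi,H)=\sum_{h\in H}Ee^{-T_h},\qquad V(H)=\sup_\pi W(\pi,H).$$

Let $H^\varepsilon$ be the list of the numbers $h-\lfloor\varepsilon h\rfloor$. Constants in $O(\cdot)$ may depend on $K$ and $\kappa$.

## 3. A game with finitely many flags.

There is a set $F$ of $d$ *flags*, initially lowered, and a nondecreasing payoff function $U:2^F\to[0,1]$. A *ticket of depth 1* is a lottery whose outcome is either the symbol $\dagger$ or a subset of $F$. A *ticket of depth $b>1$* is a lottery whose outcome is either $\dagger$, or a subset of $F$ together with a ticket of depth $b-1$.

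The player starts with $m$ tickets of depth $b$. Tickets are played one at a time, each at most once, with fresh randomness. The flags in the outcome are raised and the new ticket is received. A flag may also carry a *bonus ticket* of depth 1, which is received when the flag is first raised. The game ends when $\dagger$ appears or the player quits. The payoff is $U$ of the set of raised flags.

The laws of the bonus tickets are known. For the other tickets we assume only that trial outcomes can be drawn, at one step each, without playing the ticket.

**THEOREM 2.** *For fixed $d$, $b$ and $\zeta>0$, there is a randomized strategy that runs in time polynomial in $m$ and whose expected payoff is within $\zeta$ of the optimum.*

**PROOF.** Call two games *close* if a strategy for either can be imitated in the other with a loss of at most an absolute constant times $\zeta$. We construct a close game of depth $b-1$ whose number of flags depends only on $d$ and $\zeta$. Its trial outcomes, and the imitation of its strategies, will need only polynomial work.

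After $b$ such reductions, only a random initial set of flags and the bonus tickets remain. That game has a bounded number of states and is solved by backward induction. Rescaling $\zeta$ then proves the theorem.

Call a ticket of depth 1 that is not a bonus a *last ticket*. At most $m$ of them are received. Each is modified on receipt by the five steps below. The player may be told what has been replaced. This does not affect future outcomes, so it does not change the value.

*Step 1: estimating the law.* Replace the law of the ticket by the empirical law of polynomially many trial outcomes, so that the expected total variation error is at most $\zeta/m$. By coupling, the games are close.

*Step 2: separating the scales.* Regard the outcome as a subset $X$ of the $d_1=d+1$ symbols $F\cup\{\dagger\}$, and put $p_y=P(y\in X)$. We use the following fact.

$(*)$ For each symbol $y$, the expected sum of $p_y$ over the plays made while $y$ has not yet appeared is at most 1.

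Put $\zeta'=\zeta/d_1^2$. List the symbols with $p_y>0$ in decreasing order of $p_y$, and start a new group whenever the next probability is less than $\zeta'$ times the preceding one. Call the groups $Q_1,Q_2,\dots$. Replace the ticket by independent *pieces*, where piece $j$ has the law of $X\cap Q_j$. Omit the pieces whose groups come after the group of $\dagger$.

To imitate a play of the whole ticket, find the first group $Q_j$ containing a symbol $y$ that has not appeared. Play piece $j$, and draw the rest of $X$ privately from its conditional law. If there is no such group, draw all of $X$ privately. The imitation is faithful unless $X$ meets a later group, which has probability at most $d_1\zeta'p_y$. By $(*)$, the total probability of failure is at most $\zeta$.

Conversely, suppose that we hold the whole ticket and piece $j$ is requested.

- If an outcome has been stored for this piece, report it.
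- Otherwise, if every symbol of $Q_j$ has appeared in the real game, report a private draw.
- Otherwise, let $Q_{j'}$, with $j'\le j$, be the first group containing a symbol $y$ that has not appeared in the real game. Play the ticket and store $X\cap Q_{j'}$ as the outcome of piece $j'$. Store independent private draws for all later pieces, and report the outcome of piece $j$.

The third case occurs at most once for each ticket, and no piece from $j'$ onward has been requested before it. The reported outcomes are therefore independent and have the correct laws.

Declare failure in the third case if $X$ meets a group after $Q_{j'}$, or if a stored private draw is nonempty. This has probability at most $2d_1\zeta'p_y$, and so at most $2\zeta$ in total. Without failure, the real flags include the simulated flags. A real $\dagger$ then lies in $Q_{j'}$, so $j=j'$ and the simulated game ends as well. Thus the games are close.

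*Step 3: rounding.* Say that a piece *fires* if its outcome is nonempty, and let $\mu$ be the probability of this. Given that it fires, each symbol of its group appears with probability at least $\rho=(\zeta')^{d_1}/d_1$. A piece whose symbols have all appeared need never be played, since a private draw can replace it. With this convention, $(*)$ gives

$$E\sum_{\text{pieces played}}\mu\le d_1/\rho.\tag{5}$$

Round the law given firing to a finite net of total variation mesh $\zeta\rho/d_1$, chosen among the laws with the same group and the same lower bound $\rho$. By (5), which holds in both games, they are close. Call a group together with a rounded law a *kind*, and let $c$ be the number of kinds.

Put $L=2d_1/(\rho\zeta)$ and $\Delta=\zeta/c$. Choose $\delta\in(0,1)$ so small that $3cL\delta/\Delta^2\le\zeta$ and $dc\delta\le\zeta$. The *length* of a piece is $-\log(1-\mu)$. For pieces of length greater than $\delta$, round $\mu$ to a finite set, with relative error at most $\zeta\rho/d_1$, keeping the length above $\delta$. By (5), the games are again close.

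*Step 4: pooling the short pieces.* Replace a piece of length $l\le\delta$ by a piece of the same kind and of length $\delta$ with probability $l/\delta$, and by nothing otherwise. In either game, (5) allows us, at a loss of $\zeta$, to quit before the total length of the short pieces played exceeds $L$.

For each kind, the difference between the total lengths received in the two games is a martingale. Its variance is at most $3L\delta$ up to the moment when the original total first exceeds $2L$. By Doob's inequality, except with probability $\zeta$, the following holds for all kinds at all times: if the total in one game is $a$, the total in the other is at least $\min\{a,L\}-\Delta$.

Either game now imitates the other. For each kind take a Poisson process of rate 1 on $[0,\infty)$, with independent marks from the law given firing. A piece uses an interval of its own length. It fires if the interval contains a point, and its outcome is then the first mark.

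The simulated pieces use consecutive intervals starting at 0. The real pieces use consecutive intervals starting at $\Delta$. When the simulation needs to reach position $x$, we play real pieces until they reach $x$; the preceding paragraph shows that enough are available. After each real play, we draw the points of its interval from their conditional law. We act as though $[0,\Delta]$ were empty. All other tickets are played as requested.

Exclude the following events, whose total probability is at most $3\zeta$:

- some process has a point in $[0,\Delta]$;
- some process has two points in $[0,L+\delta]$ at distance at most $\delta$;
- at one of the at most $d$ moments when the simulation raises a new flag, some process has a point within $\delta$ beyond its simulated position.

The last event has probability at most $dc\delta$, because the simulated history does not depend on the points beyond the simulated positions. Outside these events, the real flags include the simulated flags while the real game lasts. Whenever the simulation raises a new flag, both games have met exactly the same points, so the real game has not ended earlier. Thus the games are close.

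*Step 5: replacing pieces by flags.* The pieces now have finitely many possible laws, and each has $\mu\ge\delta/2$. By (5), we lose at most $\zeta$ by playing at most $B=\lceil2d_1/(\rho\delta\zeta)\rceil$ of them.

For each law introduce $M$ new flags, each carrying a bonus ticket with that law. The payoff ignores the new flags. Replace a piece by the raising of a uniformly chosen flag of its law. Every strategy for the new game can be followed in the old one. The converse holds unless two of the first $B$ pieces of some law choose the same flag. For a large constant $M$, this has probability at most $\zeta$.

Every last ticket has now become a random set of flags, so the depth is $b-1$. $\square$

## 4. Strategies with few runs for each arm.

An arm can be left and resumed after any of its $k_i$ pulls, so Theorem 2 does not apply directly. We shall cut the tapes into a bounded number of runs. Fix $\varepsilon\le1/10$ and put $q=1+2\varepsilon$. For a large constant $s$, call the pulls of an arm after its $s$-th pull *late*.

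**LEMMA 2.** *If $s$ is large enough, every strategy whose total time is at most $1/\varepsilon$ satisfies*

$$E\sum_{\text{late pulls}}|\theta_i-R_{it}|\le\varepsilon^2.$$

**PROOF.** Let $\hat\theta_{it}$ be the median of the means of three disjoint blocks of $\lfloor(t-1)/3\rfloor$ earlier observations. By $A_1$ and Chebyshev's inequality,

$$P(|\hat\theta_{it}-\theta_i|>x\theta_i\mid u_i)=O(x^{-4}t^{-2}).$$

Integration and summation give

$$\sum_{t>s}E\big[(|\hat\theta_{it}-\theta_i|-x\theta_i)^+\mid u_i\big]=O(\theta_i/(x^3s)).$$

Given the past, the mean of $|\theta_i-R_{it}|$ is at most twice the mean of $|\theta_i-\hat\theta_{it}|$. The event that $a_i$ is pulled at all is independent of $u_i$ and its tape. By (1), the required expectation is therefore at most $(2x+O(x^{-3}s^{-1}))/\varepsilon$. Take $x=\varepsilon^3/4$, and then take $s$ large. $\square$

Let $S_t$ be the sum of the first $t$ late observations of an arm. For a constant $A$, say that the arm *fails level $\lambda$* at the first $t$ with

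$$S_t>(1+\varepsilon)\lambda t+A\lambda.$$

**LEMMA 3.** *Condition on the parameter of the arm.*

(i) *If $\theta\le\lambda$, the probability of ever failing $\lambda$ is at most $\psi=\kappa/(2\varepsilon A)$.*

(ii) *If $\theta>q\lambda$ and $t\ge6A/\varepsilon$, the probability of not failing $\lambda$ within $t$ late pulls is at most $\exp(-\varepsilon^2t/(8\kappa))$. Hence the expected number of late pulls until failure is at most a constant $C_0=C_0(\varepsilon,A,\kappa)$.*

**PROOF.** By Kingman's inequality [10], a random walk whose steps have mean $-\mu<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\mu)$. This and Markov's inequality give (i).

In (ii), survival requires $S_t\le(1-\varepsilon/2)\theta t$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives the Chernoff bound $P(S_t\le(1-x)\theta t)\le e^{-x^2t/(2\kappa)}$. $\square$

We now define the runs. Call a target $h$ *large* if $h>s$. For a large $h$, let $\Lambda_h$ be the set of integer powers of $q$ in $[\varepsilon/h,\,q\varepsilon^{-3}/h]$. Let $\Lambda$ be the union of the sets $\Lambda_h$ and $q\Lambda_h$. Its size is bounded in terms of $K$ and $\varepsilon$.

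The *label* of a late pull is the least level in $\Lambda$ that its arm has not failed before this pull, or $\infty$ if there is none. Labels do not decrease along a tape.

For a small constant $\gamma'$, put $g_h=\lceil\gamma'h\rceil$. Each of the first $s$ pulls of an arm is a *run*. After that, a run ends when the label changes, when the supply is exhausted, or when the number of late pulls is one of

$$g_h,\ 2g_h,\ \dots,\ \lceil h/g_h\rceil g_h$$

for some large $h$. No late pull beyond the largest of these numbers is used. Thus every arm has a bounded number of runs.

**LEMMA 4.** *The constants can be chosen, depending only on $K$, $\varepsilon$ and $\kappa$, so that some strategy making only whole runs satisfies*

$$\sum_{h\in H}Ee^{-T'_h}\ge V(H)-O(\varepsilon).$$

*Here $T'_h$ is the end of the first run after which at least $(1-4\varepsilon)h$ pulls have been made.*

**PROOF.** We choose, in this order, a large $L$, a small $\gamma\le\varepsilon$, a large $A$, a small $\gamma'\le\gamma/2$ and a large $s\ge1/\gamma'$. In particular, $g_h\le2\gamma'h\le\gamma h$ for large targets.

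Take any strategy $\pi$. Stop it at its last target, or before a pull that would end after time $1/\varepsilon$. This loses $O(\varepsilon)$. We simulate $\pi$ as follows.

*The simulation.* The first $s$ pulls of each arm are really made when $\pi$ requests them. When $a_i$ completes them, let $p_i(\lambda)$ be the probability of $\theta_i\le\lambda$ given these $s$ observations.

Consider each pair $(h,\lambda)$ with $h$ large and $\lambda\in\Lambda_h$, and write $v_i=\min\{k_i-s,h\}$. The pair is *open* if $\pi$ has made at most $h$ pulls and

$$\sum_jv_jp_j(q\lambda)\le Lh.\tag{6}$$

The sum is over the arms that have completed $s$ pulls, including $a_i$. If the pair is open and $v_i\ge\gamma h$, we *check* $a_i$: we pull it until it has failed $\lambda$ or has had $g_h$ late pulls. A check consists of whole runs.

After all the checks of $a_i$, draw $\tilde u_i$ from its current posterior, and let $\tilde\theta_i$ be the corresponding mean. The late pulls of $a_i$ requested by $\pi$ are answered by private draws with parameter $\tilde u_i$. By the tower property, given everything before the checks, $\tilde u_i$ has the posterior law based on the first $s$ observations. Thus the simulated $\pi$ has its correct law, with $\tilde u_i$ in place of $u_i$.

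Real progress is made by *production* runs. After each pull of $\pi$ and the resulting checks, let $h$ be the least target that $\pi$ has not exceeded. Let $D$ and $P$ be the numbers of simulated and real late pulls so far. While $P<D-4\varepsilon h$, make an available late run with the least label. If no finite label is available, stop. This rule acts only when $h$ is large. Each production run has at most $g_h$ pulls, so $P<D-3\varepsilon h$ after it.

*Comparison of supplies.* For a pair $(h,\lambda)$, define sums over the arms that have completed $s$ pulls:

$$X=\sum_iv_i\mathbf 1\{\tilde\theta_i\le\lambda\},\qquad Y=\sum_iv_i\mathbf 1\{\theta_i\le q\lambda,\ a_i\text{ never fails }q\lambda\}.$$

We claim that with probability at least $1-\varepsilon$, for every pair and up to the $h$-th pull of $\pi$,

$$Y\ge\min\{X,h\}-\varepsilon h.\tag{7}$$

Reveal the parameters and entire tapes in the order in which the arms complete $s$ pulls. The term of $a_i$ in $X$ has conditional mean $v_ip_i(\lambda)$. By Lemma 3, its term in $Y$ has conditional mean between $(1-\psi)v_ip_i(q\lambda)$ and $v_ip_i(q\lambda)$.

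First consider the moment, if any, at which (6) first fails. The conditional means of the terms of $Y$ then total at least $Lh/2$, and their conditional variances total at most $(L+1)h^2$. Except with probability $O(1/L)$, we have $Y\ge h$ from that moment on.

Next consider the arms with $v_i<\gamma h$ that arrive while the pair is open. Their contributions to $X-Y$ have total conditional mean at most $\psi Lh\le\varepsilon h/2$ and total conditional variance at most $2\gamma Lh^2$. By Doob's inequality, their sum ever exceeds $\varepsilon h$ with probability at most $8\gamma L/\varepsilon^2$.

The other arms that arrive while the pair is open are checked. Such an arm contributes positively to $X-Y$ only in one of three cases:

- $\tilde\theta_i\le\lambda$, but it fails $\lambda$ during the check;
- $\theta_i>q\lambda$, but it passes the check;
- $\theta_i\le q\lambda$, but it fails $q\lambda$ at some time.

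Given the data of the checks, $\tilde\theta_i$ and $\theta_i$ have the same law. So the first case has probability at most $\psi p_i(\lambda)$. By Lemma 3 and (6), the total probability of the three cases over these arms is at most

$$2\psi L/\gamma+h\exp(-\varepsilon^2\gamma'h/(8\kappa)).$$

The number of pairs is bounded in terms of $K$ and $\varepsilon$, and $h>s$. Our order of constants makes all these probabilities small enough to prove (7).

*Labels of the production runs.* By Lemma 2, with probability at least $1-\varepsilon$, the sum of $\tilde\theta_i$ over the simulated late pulls never exceeds their total duration by more than $\varepsilon$. Assume this event and (7). Let $D(y)$ be the current number of simulated late pulls with $\tilde\theta_i>y$. Then $D(\varepsilon^{-3}/h)\le\varepsilon h$.

Suppose that production is required under target $h$, that $\varepsilon/h\le y\le\varepsilon^{-3}/h$, and that no run with label at most $q^2y$ is available. Choose $\lambda\in\Lambda_h\cap[y,qy]$. Every arm counted in $Y$ has already had at least $v_i$ late pulls, all with labels at most $q^2y$. Since $\min\{X,h\}\ge D-D(y)$, it follows from (7) that

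$$\#\{\text{real late pulls with label}\le q^2y\}\ge D-D(y)-\varepsilon h.\tag{8}$$

For $y=\varepsilon^{-3}/h$, this contradicts $P<D-4\varepsilon h$. Hence production never stops for lack of runs, and it uses only labels at most $q^2\varepsilon^{-3}/h$.

Now let $y>0$ be arbitrary. Consider the latest production run with label greater than $q^2y$, made under target $h$. If $y\ge\varepsilon/h$, then (8) and $P<D-3\varepsilon h$ show that at most $D(y)$ production pulls have such labels. If $y<\varepsilon/h$, there are at most $h$ of them. Integration over $y$ gives, at every moment,

$$\sum_{\text{production pulls}}\text{label}\le q^2\Big(\sum_{\text{simulated late pulls}}\tilde\theta_i+K\varepsilon\Big).\tag{9}$$

*Real durations.* By (1), the expected sum of $\theta_i$ over the arms that complete $s$ pulls is at most $1/(\varepsilon s)$.

For a pull with label $\lambda$, the excess $(R_{it}-q\lambda)^+$ is at most the conditional mean of $\theta_i\mathbf 1\{\theta_i>q\lambda\}$. Apply Lemma 3(ii) to the greatest level below $\theta_i/q$. It shows that the expected total excess of the production pulls is at most $C_0/(\varepsilon s)$.

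For each pair, the same bound holds for the expected duration of the checks of arms with $\theta_i>q\lambda$. By (6), the expected number of other checked arms is at most $L/\gamma$. By (1), each of them contributes at most $q\lambda g_h=O(\gamma'\varepsilon^{-3})$. With $\gamma'$ small and $s$ large, all checks and excesses together have expectation at most $\varepsilon^2$. They total at most $\varepsilon$ with probability at least $1-\varepsilon$.

The first $s$ pulls of each arm have the same real and simulated durations. After the production that follows the $h$-th pull of $\pi$, at least $(1-4\varepsilon)h$ real pulls have been made. By (9), with probability $1-O(\varepsilon)$, every target reached by $\pi$ satisfies

$$T'_h\le q^3T_h+O(\varepsilon).$$

Since $e^{-q^3t}\ge e^{-t}-O(\varepsilon)$ for $t\ge0$, the lemma follows. $\square$

**THEOREM 3.** *Assume $A_1$ and $A_2$. For fixed $K$ and $\varepsilon>0$, there is a polynomial strategy $\pi$ that respects the supplies and satisfies $W(\pi,H^\varepsilon)\ge V(H)-\varepsilon$.*

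**PROOF.** We form a game of Section 3. Each target $h$ has $M$ flags. A ticket is the history of an arm at the start of a run, and playing it makes that run.

If the run has $x$ pulls and duration $t$, the outcome is $\dagger$ with probability $1-e^{-t}$. Otherwise each flag of $h$ is raised independently with probability $1-e^{-x/h}$, and the new history is the next ticket. Empty runs are added at the end to give a common bounded depth. Trial outcomes can be drawn by $A_2$.

The payoff is $1/K$ for each target that has at least a fraction $1-e^{-(1-5\varepsilon)}$ of its flags raised.

By lack of memory, the flags can equally be generated in advance. Give each flag of $h$ an independent exponential mark with mean $h$, and raise it when the total number of pulls reaches its mark. For a large constant $M$, with probability at least $1-\varepsilon$, the point at which each target is credited lies between $(1-6\varepsilon)h$ and $(1-4\varepsilon)h$.

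Given the runs, the game survives to time $t$ with probability $e^{-t}$. By Lemma 4, $K$ times its value is therefore at least $V(H)-O(\varepsilon)$. Run the strategy of Theorem 2, with $\zeta=\varepsilon$, on the real arms, and never report $\dagger$ to it. The same survival formula gives $W(\pi,H^{6\varepsilon})\ge V(H)-O(\varepsilon)$. Rescale $\varepsilon$. $\square$

## 5. Exact attainment of the targets.

For general weights the shortfall $\lfloor\varepsilon h\rfloor$ cannot be ignored, because the cheap arms may run out just before a target. The next two lemmas remove it.

**LEMMA 5.** *If each supply $k_i$ is enlarged to $k_i+\lceil\varepsilon k_i\rceil$, there is a polynomial strategy with $W(\pi,H)\ge V(H)-O(\sqrt\varepsilon)$, where $V$ refers to the original supplies.*

**PROOF.** Take a strategy for the original supplies, and stop it before time $\varepsilon^{-1/2}$. Suppose that it has pulled $a_i$ exactly $N_i$ times when it reaches $h$. Round the numbers $\varepsilon N_i$ at random to adjacent integers $w_i$, preserving their means and keeping $\sum_iw_i\ge\lfloor\varepsilon h\rfloor$. This is done by rounding their partial sums with one common uniform shift.

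Advance $a_i$ to at least position $N_i+w_i$. Withhold the extra observations from the strategy until it requests them. By (1), the expected extra time for each target is at most $\varepsilon E\sum_iN_i\theta_i\le\sqrt\varepsilon$.

Hence, with the enlarged supplies, the targets $h^+=h+\lfloor\varepsilon h\rfloor$ have value at least $V(H)-O(\sqrt\varepsilon)$. Apply Theorem 3 to them with accuracy $\varepsilon/2$, and note that $h^+-\lfloor\varepsilon h^+/2\rfloor\ge h$. $\square$

**LEMMA 6.** *Assume also $A_3$. For every fixed small $\delta>0$, there is a polynomial strategy that respects the supplies and satisfies $W(\pi,H)\ge V(H)-O(\delta)$.*

**PROOF.** Call an event *likely* if its probability is $1-O(\delta)$. The *price* of an arm, and of each of its pulls, is its posterior mean at the start. We use two consequences of $A_3$.

(a) For every $M'\ge1$ there is $\phi(M')\in(0,1)$, decreasing in $M'$, with the following property. Given a set of pulls of total price at most $M'$, it is likely that every subset of total price at most $\phi(M')$ has duration at most $2\delta$.

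Indeed, $E(R_{it}-cR_{i1})^+\le E(\theta_i-cR_{i1})^+\le\kappa R_{i1}/\sqrt c$. With $c=(\kappa M'/\delta^2)^2$, these excesses total at most $\delta$ with probability at least $1-\delta$. Take $\phi(M')=\delta/c$.

(b) Given the first $t$ observations of $a_i$, the probability that $R_{it'}\le x$ for some $t'>t$ is at most $\kappa x/R_{it}$.

This follows from the maximal inequality, since $1/R_{it'}$ is at most the martingale $E[\theta_i^{-1}\mid Z_{i1},\dots,Z_{i,t'-1}]$.

Put $D=1/\delta$, $c_1=8\kappa/\delta$ and $M=4c_1D$. Take any strategy $\pi$ and stop it before time $D$, at a loss of $O(\delta)$.

Let $y^*$ be the least $y$ such that the pulls of price at most $y$ have total price at least $M$, with $y^*=\infty$ if there is none. Call an arm *dear* if its price is at least $y^*$. The pulls of all other arms have total price less than $M$.

Let $s_0$ be the largest integer such that some strategy makes $s_0$ pulls of dear arms by time $2D$ with probability greater than $\delta$. Put $\sigma=\max\{s_0,1/y^*\}$.

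*Step 1: a reserve.* For a large constant $c_2>4D$, put $\delta_2=\phi(M+1+2c_2)/c_2$. Suppose that $\delta_2\sigma\ge1$. We show that we can make preliminary pulls, and then name a *reserve* consisting of the next pulls of some arms, so that the following are likely:

- the preliminary pulls last at most $\delta$;
- $\pi$, run from the beginning of the same tapes, leaves at least $\delta_2\sigma$ pulls of the reserve unused;
- any $\lfloor\delta_2\sigma\rfloor$ pulls of the reserve last at most $2\delta$.

First suppose that $\sigma\le c_2/y^*$. Then $y^*\le1$. Make no preliminary pulls, and take a reserve with prices at most $y^*$ and total price in $[M,M+1]$. By (b), it is likely that its pulls with duration below $1/c_1$ of their price have total price at most $M/4$. Of its other pulls, $\pi$ uses a total price of at most $c_1D=M/4$. So at least $1/y^*\ge\delta_2\sigma$ pulls are left. The third property follows from (a).

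Now suppose that $\sigma>c_2/y^*$. Then $\sigma=s_0$. Let $\pi_0$ be a strategy as in the definition of $s_0$, stopped before time $2D$. Say that a dear arm *crosses* when its posterior mean first falls below $c_2/\sigma$. If $a_i$ crosses under $\pi_0$, let $X_i$ be the smaller of $\sigma$ and its remaining supply at that moment. Otherwise put $X_i=0$.

Among $\sigma$ pulls made by time $2D$, at least half have duration at most $4D/\sigma$. By (b), an arm that has just crossed reaches such a duration with probability at most $4\kappa D/c_2$. Therefore

$$\sum_iEX_i\ge\frac{\delta c_2\sigma}{8\kappa D}.$$

Select each dear arm independently with probability $\delta^2/(2D)$. Pull a selected arm as $\pi_0$ would, using a separate private simulation of all other arms, and stop if it crosses. These preliminary pulls have expected duration at most $\delta^2$.

They produce independent copies of the selected $X_i$, each in $[0,\sigma]$. If $c_2$ is large, Chebyshev's inequality makes it likely that their sum is at least $2\sigma$. Take $2\sigma$ of the corresponding pulls as the reserve. By the definition of $s_0$, it is likely that $\pi$ uses at most $\sigma$ of them. The third property follows from (a), applied after the preliminary pulls, when every price in the reserve is below $c_2/\sigma$.

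*Step 2: raising the targets.* Put $\delta_1=\phi(M)$. List the pulls of the arms that are not dear in order of price, $\lambda_1\le\dots\le\lambda_f$, keeping the order of each tape. For $h<f$, let $x_h$ be the largest integer $x\le f-h$ with $x\lambda_{h+x}\le\delta_1$. For $h\ge f$, put $x_h=0$. Define

$$h^+=h+\max\{x_h,\lfloor\delta_2\sigma\rfloor\},\qquad \ell_h=\max\{x_h+1,\sigma\}.$$

Then

$$h^+-h\ge\lfloor\delta_2\ell_h\rfloor.\tag{10}$$

Make the preliminary pulls and follow $\pi$, withholding observations until it requests them. When it reaches $h$, bring the number of real pulls up to $h^+$. This needs at most $x_h$ of the first $h+x_h$ listed pulls, or at most $\lfloor\delta_2\sigma\rfloor$ pulls of the reserve. By (a) and Step 1, it is likely that the extra time is $O(\delta)$. The resulting strategy $\pi^+$, stopped before time $2D$, satisfies

$$W(\pi^+,H^+)\ge W(\pi,H)-O(\delta).\tag{11}$$

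*Step 3: cuts.* Put $J=\lceil3M/\delta_1\rceil$. For a target $h$, put $y=\delta_1/(3\ell_h)$, so that $y<y^*$. Among the $J$ price intervals $(yJ^{-j},yJ^{-j+1}]$, $1\le j\le J$, one contains pulls of total price at most $\delta_1/3$. Write it as $(z,Jz]$.

The *cut* of $h$ is the set $C$ of arms with price at most $z$. Write $|C|$ for its total supply. The maximality of $x_h$ gives $|C|\le h+x_h\le h^+$.

Put $a=\delta_1/z$. It is likely that the number of pulls made by $\pi^+$ outside $C$ is at most

$$\frac{\delta_1}{3z}+\frac{M}{Jz}+\sigma\le a.\tag{12}$$

The three terms count the chosen interval, the other arms that are not dear, and the dear arms. By (a), it is also likely that any set of at most $a$ pulls of $C$ lasts at most $2\delta$.

By (12), targets with $h^+-|C|>a$ can be discarded at a loss of $O(\delta)$. The remaining targets satisfy

$$0\le h^+-|C|\le a\le3J^J\ell_h.\tag{13}$$

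*Step 4: solving the blocks separately.* Arrange the cuts as $\emptyset=C_0\subset C_1\subset\dots\subset C_p$. Let the block $B_j$ be $C_{j+1}\setminus C_j$ for $j<p$, and let $B_p$ consist of the remaining arms. Assign $h^+$ to the greatest $j$ with $|C_j|\le h^+$.

Let $V_j$ be the value of the target problem on $B_j$ whose targets are the assigned numbers $h^+-|C_j|$. Let $T(C_j)$ be the total duration of all pulls of $C_j$.

Suppose that $\pi^+$ reaches a target $h^+$ assigned to $j$, and assume the likely events of Step 3. By (12), it has omitted so few pulls of $C_j$ that it has spent time at least $T(C_j)-2\delta$ there. If $j<p$, the same bound for $C_{j+1}$ shows that its number of pulls in $B_j$ can be brought up to $h^+-|C_j|$ in time $2\delta$. If $j=p$, no addition is needed.

Given the tapes outside $B_j$, the pulls of $\pi^+$ in $B_j$, with these additions, form a strategy for $B_j$. Consequently,

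$$W(\pi^+,H^+)\le\sum_jE[e^{-T(C_j)}]\,V_j+O(\delta).\tag{14}$$

Now treat the blocks in order. In each block run the strategy of Theorem 3 with accuracy $\delta_2/(3J^J)$, and then exhaust the block. Block $j$ starts at time $T(C_j)$, which is independent of its own tapes. By (10) and (13), the shortfall at $h^+$ is at most $h^+-h$. By (11) and (14), this strategy has value at least $W(\pi,H)-O(\delta)$ for the original targets.

The algorithm need not know $s_0$. There are polynomially many choices of at most $K$ price cuts and $K$ raised targets. It estimates the value of each resulting strategy by simulation, using $A_2$, and takes the best. Polynomially many samples make the additional loss $O(\delta)$. $\square$

**PROOF OF THEOREM 1.** We verify the hypothesis of Lemma 1, taking $\tau$ as the unit of time. Put $U(x)=1-\beta_{r-x}/\beta_r$. For $1\le j\le K$, let $h_j$ be the least $x$ with $U(x)\ge j/K$, and let $H=(h_1,\dots,h_K)$. Every strategy satisfies

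$$W(\pi,H)/K\le EU(N^\pi(\xi))\le(W(\pi,H)+1)/K.\tag{15}$$

For smooth weights, (3) also gives

$$EU(N^\pi(\xi))\ge W(\pi,H^{\varepsilon'})/K-\omega(\varepsilon').$$

Take $K$ large and then $\varepsilon'$ small. Theorem 3 gives (4) in case (i).

In case (ii), use (15) and Lemma 6. In case (iii), use (15) and apply Lemma 5, with a small $\varepsilon'\le\varepsilon$, to what remains of the original supplies. No tape is then read beyond position $k_i+\lceil\varepsilon k_i\rceil$. Lemma 1 completes the proof. $\square$

## 6. Exponential distributions and other special cases.

Let the costs of $a_i$ be exponential with rate $u_i$. Suppose that $u_i$ is either known, or has a gamma prior with rate $w_i$ and shape $\alpha_i>1$.

**COROLLARY 1.** *If every $\alpha_i\ge2$, then for every fixed $\varepsilon>0$ there is a polynomial strategy that respects the supplies and has expected cost at most $(1+\varepsilon)G$, for all weights $\beta_n\ge\dots\ge\beta_1>0$. For smooth weights, $\alpha_i>1$ suffices.*

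**PROOF.** Assumption $A_1$ holds with $\kappa=2$. In state $(w,\alpha)$ the posterior mean is $R=w/(\alpha-1)$, and an observation $z$ leads to $(w+z,\alpha+1)$. The predictive distribution has tail $(w/(w+z))^\alpha$, so $A_2$ holds.

For $\alpha\ge2$, the log-convexity of the gamma function gives

$$\frac{E\theta^{3/2}}{R^{3/2}}=\frac{\sqrt{\alpha-1}\,\Gamma(\alpha-3/2)}{\Gamma(\alpha-1)}\le\frac{\alpha-1}{\alpha-3/2}\le2.$$

Also $E[\theta^{-1}\mid z]=(\alpha+1)/(w+z)\le3/R$. Thus $A_3$ holds with $\kappa=3$, and Theorem 1 applies. $\square$

Both sequences tabulated in [8] are smooth. The sequence $\beta_j=j$ is convex. For $\beta_j=\gamma^{j-1}$ with fixed $\gamma>1$, condition (3) holds with $\omega(\varepsilon)=\varepsilon+\gamma^{-1/\varepsilon}$.

Bernoulli costs with arbitrarily small means do not satisfy $A_1$. For them, and for all bounded costs, we obtain an additive bound.

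**COROLLARY 2.** *Suppose that the costs lie in $[0,1]$ and that $A_2$ holds; $A_1$ is not required. For every fixed $\varepsilon>0$, there is a polynomial strategy that respects the supplies and has expected cost at most $G+\varepsilon\sum_j\beta_j$.*

**PROOF.** Add 1 to every cost. This adds $\sum_j\beta_j$ to the cost of every strategy, and it makes $A_1$ and $A_3$ hold with $\kappa=2$. Apply Theorem 1(ii) with $\varepsilon/2$. $\square$

The last theorem concerns the dependence on $\varepsilon$. Its counterpart for deterministic sequencing is due to Höhn and Jacobs [9].

**THEOREM 4.** *Unless NP = RP, no randomized strategy has expected cost at most $(1+\varepsilon)G$, respects the supplies, and uses an expected number of bit operations polynomial in $n$, the input length and $1/\varepsilon$. This holds even for priors on at most two points, $\kappa=1$, and smooth weights with $\omega(\varepsilon)=3\varepsilon/2$.*

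**PROOF.** We reduce from 3-PARTITION, which is strongly NP-complete [5]. An instance consists of $3l$ integers in $(B/4,B/2)$ with sum $lB$.

Take one arm for each integer, with that integer as its supply, and $l$ further arms with supply $B$. Put $n=2lB$ and $p=1/(1000n^5)$. Every observation of $a_i$ equals $\theta_i$, which is $k_i/p$ with probability $p$ and 0 otherwise. Add a known arm with cost $4n^2$ and supply $n$. Put $\beta_j=j$ if $2B$ divides $j$, and $\beta_j=j+1/2$ otherwise.

Consider the weighted sum of durations when all unknown means are 0. The first pull of $a_i$ has duration $k_i$, and its later pulls have duration 0. Suppose that the known arm is not used. For a given order of first pulls, the sum is least when each arm is exhausted at once. If $a_i$ then starts with $r_i$ stages remaining, the sum is

$$\sum_ik_i\beta_{r_i}=\frac{n^2+\sum_ik_i^2}{2}+\frac12\Big(n-\sum_{i:\,2B\mid r_i}k_i\Big).$$

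This is at least $G_*=(n^2+\sum_ik_i^2)/2+n/4\le2n^2$. Equality holds exactly when the arms with supply $B$ start at the $l$ multiples of $2B$, and the other arms then form a 3-partition. Every other order, and every use of the known arm, gives at least $G_*+1/2$.

If a 3-partition exists, follow it, and switch to the known arm after any nonzero observation. This shows that $G\le G_*+0.01$.

Run the supposed strategy with $\varepsilon=1/(200n^2)$, answering 0 to every pull of an unknown arm. All unknown means are 0 with probability at least $1-np$. So this simulation takes expected polynomial time, and its expected weighted sum of durations is at most $G_*+0.1$. It therefore exhibits a 3-partition with probability at least $0.8$. $\square$

**Remark.** Theorem 1 does not cover the case in which the priors and the weights are both arbitrary and the supplies must be respected exactly. We do not know whether an approximation scheme exists in that case.
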